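# A NECESSARY AND SUFFICIENT CONDITION FOR SAMPLED-DATA EMULATION IN 1-D LINEAR HYPERBOLIC SYSTEMS UNDER ARBITRARY SAMPLING SCHEDULES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which continuous-time feedback laws for 1-D linear hyperbolic systems can be implemented with Zero-Order-Hold (ZOH). The plant may contain non-local terms, ODEs and any number of transport equations with non-vanishing speeds, locally coupled equations having distinct speeds. The feedback is linear and is given by arbitrary finite measures, so it may combine integrals and point values. Exponential stability in the sup-norm, uniformly over all sampling schedules with sufficiently short gaps, holds if and only if the continuous-time loop is exponentially stable, the uncontrolled boundary reflections are exponentially stable, and the singular part of the impulse response has joint 1-radius less than one. For one input, this radius is the total variation of the singular part. We also find the exact limit of the guaranteed decay rate as the gaps shrink. When only the third condition fails and the feedback consists of integrals and point values, a finite-dimensional digital controller with finitely many point sensors restores stability. An example tolerates every constant input delay, yet is destabilized by periodic sampling with arbitrarily small periods.

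## 1. Introduction

A stabilizing linear state feedback for a finite-dimensional linear plant remains stabilizing when it is sampled and held sufficiently fast. This principle, called emulation, can fail for Partial Differential Equations (PDEs) [24]. Under periodic sampling it is valid for compact feedback operators, provided that the input operator is bounded or the semigroup is analytic [19]. Related stability conditions are given in [4,16,25]. Boundary control of hyperbolic PDEs satisfies neither alternative in [19], and the usual feedback laws contain boundary traces, which are not compact.

Karafyllis and Krstic [15] pointed out the lack of a general emulation theorem for boundary feedback under arbitrary sampling schedules. They treated one transport equation with non-local terms under the backstepping law of [17], and obtained every decay rate in the sup-norm, with constants independent of the schedule. They also proposed the problem of sampling in both space and time. Later work includes sufficient conditions for $2\times2$ systems [11], event-triggered designs [3,12] and sampled-data observers for PDE-ODE loops [1]. Robustness to constant delays is well understood [2,13], and an exact fast-sampling criterion is known for finite-dimensional PID loops under periodic sampling [18]. To our knowledge, no necessary and sufficient condition for emulation in hyperbolic systems has been given.

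Theorem 2.1 provides such a condition for the uniform sup-norm stability used in [15], and computes the decay rate that survives fast sampling. The decisive object is the singular part of the impulse response, which records the sharp echoes of the input at the sensors. It can be read off from the boundary matrices, the travel times and the sensor weights. Theorem 2.2 gives controllers that sample in both space and time. Theorem 2.3 is an input-output version of the criterion for general convolution systems.

The main difficulty is necessity. Conditions of $\ell^1$ type are known to be necessary for robustness against arbitrary time-varying perturbations [10], and related sharp conditions occur for switched and for quasilinear transport [6,8]. A sampler is a much more restricted perturbation: it can only repeat a recent value of its input, and it cannot change signs or reorder values. We show that suitable schedules nevertheless remove all cancellation between echoes.

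Several tools are borrowed. The joint $p$-radius comes from wavelet theory [14], and Fact V below is a version for measures of Protasov's invariant convex body [22]. The smallness of the sampling error after a smoothing filter is used in [5]. The inability of sampled control to move the essential spectrum is known [23]. Theorem 2.2 uses rational approximation as in [9], and filtering as in [20,21].

Section 2 states the results, Section 3 proves them, Section 4 gives three examples, and Section 5 discusses their scope.

**Notation.**

* $|\cdot|$ is the Euclidean norm or the induced matrix norm. The letter $C$ denotes constants that do not depend on the data, the schedule or the time horizon.
* A *signal* is a locally bounded Borel function on $\Re_+=[0,+\infty)$, extended by zero to negative times. Signals are defined at every point. We write $\|u\|_\sigma=\sup_{0\le s\le t}e^{\sigma s}|u(s)|$, where the finite horizon $t$ is arbitrary, and similarly for state trajectories.
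* A *kernel* is a matrix-valued Borel measure on $\Re_+$ that is finite on bounded sets. We write $|\mu|_\sigma=\int e^{\sigma\theta}|\mu|(d\theta)$, so that $\|\mu*u\|_\sigma\le|\mu|_\sigma\|u\|_\sigma$. The Dirac mass at $\theta$ is $\delta_\theta$, and $I$ also stands for $I\delta_0$. If $\mu$ has no atom at $0$, then $(I-\mu)^{-1}=\sum_{k\ge0}\mu^{*k}$ converges on bounded intervals.
* Unless another measure is named, "a.e.", "singular" and "absolutely continuous" refer to Lebesgue measure. A convolution with an absolutely continuous factor is absolutely continuous.
* A *$T$-schedule* is a sequence $0=\tau_0<\tau_1<\dots$ with $\tau_j\to+\infty$ and $\tau_{j+1}-\tau_j\le T$. Its sample-and-hold operator is $(Sw)(t)=w(\tau_j)$ for $t\in[\tau_j,\tau_{j+1})$.

## 2. Main Results

The plant has state $X=(y,\xi)$, where $y(t,z)\in\Re^n$, $z\in[0,1]$, and $\xi$ is a finite-dimensional component, possibly absent. The input is $u(t)\in\Re^m$, and

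$$\frac{\partial y}{\partial t}+\Lambda(z)\frac{\partial y}{\partial z}=A(z)y+\int_0^1f(z,s)y(t,s)ds+g(z)\eta(t),\qquad \dot\xi=P\eta(t),\tag{2.1}$$

$$y_{\rm in}(t)=Ky_{\rm out}(t)+\int_0^1p(s)y(t,s)ds+E\xi(t)+Bu(t).\tag{2.2}$$

The signal $\eta$ is specified below. The matrix functions $A,f,g,p$ are bounded and Borel, and $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_n)$ has non-vanishing $C^1$ entries of either sign. For $i\ne j$ we assume that either $A_{ij}\equiv0$ or $\lambda_i-\lambda_j$ vanishes nowhere. We normalize $A_{ii}\equiv0$, which is achieved by multiplying $y_i$ by $\exp(-\int_0^zA_{ii}/\lambda_i)$.

The vectors $y_{\rm in}$ and $y_{\rm out}$ collect the values of the $y_i$ at their inflow and outflow ends. Let $\varphi_i(z)$ be the travel time from the $i$-th inflow end to $z$, let $r_i=\max\varphi_i$, and let $I_i=\{z:\varphi_i(z)>0\}$. As in [15], the inflow point is excluded from the initial profile. The state at time $t$ is $X[t]$, and $\|X\|$ is the largest of $|\xi|$ and the numbers $\sup_{I_i}|y_i|$.

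A *state functional* is a map

$$\ell(X)=\sum_{i=1}^n\int_{I_i}y_i(z)\,\nu_i(dz)+Q\xi,\tag{2.3}$$

where the $\nu_i$ are finite vector-valued Borel measures. In (2.1), $\eta(t)=\ell_0(X[t])+B_0u(t)$ for some state functional $\ell_0$. This covers the term $g(z)y(t,1)$ of [15].

The feedback signal is $w(t)=\ell(X[t])\in\Re^m$, with $\ell$ as in (2.3). We compare the *nominal loop* and the *sampled loop*,

$$u=w+e,\tag{2.4}$$

$$u=S(w+d),\tag{2.5}$$

where $e$ is an input disturbance and $d$ is measurement noise.

Solutions are understood along characteristics. Let $X_0=(y_0,\xi_0)$ be bounded and Borel. Denote by $R$ the right-hand side of the PDE in (2.1), and by $v(t)$, $t\ge0$, the right-hand side of (2.2). For negative times put $v_i(-\varphi_i(z))=y_{0,i}(z)$. A solution is a locally bounded Borel function such that $\xi(t)=\xi_0+\int_0^tP\eta$ and, for all $t\ge0$ and $z\in I_i$,

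$$y_i(t,z)=v_i(t-\varphi_i(z))+\int_{\max(0,t-\varphi_i(z))}^tR_i(s,\chi_i(s))\,ds,\qquad \chi_i(s)=\varphi_i^{-1}(\varphi_i(z)-t+s).\tag{2.6}$$

Consider the estimate

$$\|X[t]\|\le Ge^{-\sigma t}\|X_0\|,\qquad t\ge0.\tag{2.7}$$

Let $\sigma_c$ be the supremum of the $\sigma\in\Re$ for which the nominal loop with $e=0$ satisfies (2.7), with one $G$ for all smooth initial data. Define $\sigma^*(T)$ in the same way for the sampled loop with $d=0$, with one $G$ for all smooth initial data and all $T$-schedules. The value $+\infty$ is allowed.

Next define

$$\Delta={\rm diag}(\delta_{r_1},\dots,\delta_{r_n}),\qquad W=\sum_{k\ge0}(K\Delta)^{*k},\qquad \sigma_0=\sup\{\sigma:|W|_\sigma<\infty\}.$$

Thus $\sigma_0$ is the decay rate of pure transport with the uncontrolled reflections $y_{\rm in}=Ky_{\rm out}$. Let $\nu^\sharp$ be the kernel whose $i$-th column is the image under $\varphi_i$ of the singular part of $\nu_i$. The *echo kernel* is the singular $m\times m$ kernel

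$$\Gamma=\nu^\sharp*WB.\tag{2.8}$$

It has no atom at $0$, and $|\Gamma|_\sigma<\infty$ for $\sigma<\sigma_0$. Whenever $|\Gamma|_\sigma<\infty$, write $e^{\sigma\theta}\Gamma(d\theta)=M(\theta)\gamma(d\theta)$ with $|M|=1$ and $\gamma\ge0$, and put

$$a_k(\sigma)=\int|M(\theta_1)\cdots M(\theta_k)|\,\gamma(d\theta_1)\cdots\gamma(d\theta_k),\qquad \rho(\sigma)=\lim_ka_k(\sigma)^{1/k}=\inf_ka_k(\sigma)^{1/k}.\tag{2.9}$$

The limit exists by submultiplicativity. The function $\rho$, the *joint 1-radius*, is non-decreasing. Finally, let

$$\sigma_e=\sup\{\sigma<\sigma_0:\rho(\sigma)<1\}.$$

**Theorem 2.1:** *The following statements hold for the plant (2.1), (2.2) and the feedback (2.3).*

**(a)** *For every $T>0$ we have $\sigma^*(T)\le\min(\sigma_c,\sigma_e)$, and*

$$\lim_{T\to0^+}\sigma^*(T)=\min(\sigma_c,\sigma_e).\tag{2.10}$$

*If all $\nu_i$ are absolutely continuous, the limit equals $\sigma_c$. For every $\sigma<\sigma^*(T)$ there is $G$ such that, for all $T$-schedules and all data,*

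$$\|X[t]\|\le Ge^{-\sigma t}\|X_0\|+G\sup_{0\le s\le t}e^{-\sigma(t-s)}|d(s)|.\tag{2.11}$$

**(b)** *There is $T>0$ with $\sigma^*(T)>0$ if and only if*

$$\sigma_c>0,\qquad\sigma_0>0,\qquad\rho(0)<1.\tag{2.12}$$

**(c)** *If $\sigma_0>0$ and $\rho(0)\ge1$, then for every $T>0$ there are a $T$-schedule and a bounded noise with $d(t)\to0$ for which the solution starting from $X_0=0$ is unbounded.*

The number $\sigma_0$ does not depend on the feedback, and appending ODE states does not change it. The next theorem shows that the restriction imposed by $\rho$ can be removed by redesign.

**Theorem 2.2:** *Suppose that the singular parts of the $\nu_i$ are purely atomic, and let $\sigma<\min(\sigma_c,\sigma_0)$. There are matrices $F,L,H$, a state functional $\tilde\ell$ with finitely supported measures, and $T,G>0$ such that, for every $T$-schedule, the controller*

$$u(t)=H\zeta(\tau_j),\qquad\dot\zeta(t)=F\zeta(t)+L\big(H\zeta(\tau_j)-\tilde\ell(X[\tau_j])\big),\qquad t\in[\tau_j,\tau_{j+1}),\tag{2.13}$$

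*yields $\|X[t]\|+|\zeta(t)|\le Ge^{-\sigma t}(\|X_0\|+|\zeta(0)|)$. If the $\nu_i$ are finitely supported, one can take $\tilde\ell=\ell$.*

Controller (2.13) reads finitely many numbers at each sampling time. It is updated by a matrix exponential and does not need to know the next sampling time.

**Theorem 2.3:** *Let $\mu$ be any $m\times m$ kernel with no atom at $0$. Suppose that its singular part $\Gamma$ satisfies $|\Gamma|_\sigma<\infty$, and define $\rho(\sigma)$ by (2.9). The following are equivalent.*

**(i)** *There are $T,C>0$ such that $\|u\|_\sigma\le C\|d\|_\sigma$ for every $T$-schedule and all signals with $u=S(\mu*u+d)$.*

**(ii)** *$|(I-\mu)^{-1}|_\sigma<\infty$ and $\rho(\sigma)<1$.*

Three ideas drive the proofs.

**Idea 1:** The coupling terms in (2.1) do not see data carried by null sets. Hence $\Gamma$ is exactly the singular part of the impulse response from $u$ to $w$.

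**Idea 2:** Fast sampling is a small perturbation only on the absolutely continuous part of the loop. We invert the sampled singular part exactly and use a small-gain argument for the rest.

**Idea 3:** Almost all translates of a singular measure are mutually singular. Generic sampling times therefore read essentially disjoint parts of the past input. Working backward in time, we prescribe these parts independently, so that the echoes reinforce each other wherever this is needed.

**Remark 2.4:** The radius is often explicit.

**(i)** For $m=1$, $\rho(\sigma)=|\Gamma|_\sigma$. The third condition in (2.12) then says that the absolute amplitudes of all echoes sum to less than one.

**(ii)** Suppose that $K=0$, $B=I$ and $w=K_cy_{\rm out}$. Then $\Gamma=K_c\Delta$. If the $r_i$ are distinct, expanding the products in (2.9) shows that $\rho(0)$ is the spectral radius of the matrix with entries $|(K_c)_{ij}|$. If all $r_i$ are equal, it is the spectral radius of $K_c$.

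**(iii)** In general, $\rho(0)<1$ if and only if $a_k(0)<1$ for some finite $k$. The quantities $\sigma_0$ and $\rho$ do not depend on the off-diagonal couplings $A$, the non-local terms or the ODE.

## 3. Proofs of the Main Results

**Fact I:** *The open-loop problem, the nominal loop and the sampled loop have unique solutions. If $a$ denotes the external signal ($u$, $e$ or $d$, respectively), then*

$$\|X[t]\|\le Ce^{\beta t}\Big(\|X_0\|+\sup_{0\le s\le t}|a(s)|\Big),\tag{3.1}$$

*with $C,\beta$ independent of the schedule. Each value $y_i(t,z)$ or $\xi(t)$ is obtained by integrating the data against finite measures.*

**Proof of Fact I:** Work on a finite horizon with the norm $\|\cdot\|_{-\beta}$, $\beta>0$. In this norm $S$ has norm at most one. Given $(X,v)$, compute $u,\eta,R$ from $X$. Define $X'$ by (2.6) and the integral equation for $\xi$. Then define $v'$ by (2.2) from $X'$, with $u$ recomputed from $X'$.

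This map is affine. Its linear part satisfies

$$\|X'\|_{-\beta}\le\|v\|_{-\beta}+C\beta^{-1}\|X\|_{-\beta}$$

and, for any fixed state functional,

$$\|\ell(X')\|_{-\beta}\le\Big(\sum_i\int_{I_i}e^{-\beta\varphi_i}\,d|\nu_i|\Big)\|v\|_{-\beta}+C\beta^{-1}\|X\|_{-\beta}.$$

Both coefficients in the last bound tend to zero as $\beta\to\infty$, because $\varphi_i>0$ on $I_i$. The state enters (2.2) only through state functionals, possibly followed by $S$. For large $\beta$ the map is therefore a contraction in the norm $\|X\|_{-\beta}+4\|v\|_{-\beta}$. This gives existence, uniqueness and (3.1).

By dominated convergence, each Picard iterate is continuous under bounded pointwise convergence of the data. The iterates converge uniformly for bounded data, so the solution has the same continuity. Its values on indicator data are thus countably additive set functions. ◁

The norm of a finite measure is determined by smooth test functions. Hence (2.7) for smooth data implies (2.7) for all bounded Borel data, and we use the latter from now on.

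By (2.6), $X[t]$ depends on the input only through its values on $[0,t)$. Solutions can be restarted at any time, or at any sampling time for the sampled loop. In the open and nominal loops with $X_0=0$, time invariance shows that $y_i(\cdot,z)$, $\xi$ and $w$ are convolutions of the external signal with kernels.

In particular, $w=\mu*u$ when $X_0=0$, for a kernel $\mu$ with no atom at $0$. Put $D=(I-\mu)^{-1}$. Every solution of the plant solves the nominal loop with $e=u-w$. Consequently

$$u=D*e+\bar w,\tag{3.2}$$

where $\bar w$ is the feedback signal of the undisturbed nominal solution from $X_0$.

**Fact II:** *If $\xi_0=0$, $y_0=0$ a.e. and $u=0$ a.e., then the open-loop solution is*

$$\xi=0,\qquad y_i(t,z)=v_i(t-\varphi_i(z)),\qquad v(t)=K\big(v_i(t-r_i)\big)_{i=1}^n+Bu(t).\tag{3.3}$$

*Moreover, $\mu-\Gamma$ is absolutely continuous.*

**Proof of Fact II:** Define $X$ by (3.3). Then $v=0$ a.e., so $y(t,\cdot)=0$ a.e. for every $t$, and the terms containing $f$ and $p$ vanish. By Fubini's theorem $\eta=0$ a.e., so $\eta$ contributes to no time integral.

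If $A_{ij}\not\equiv0$, the function $s\mapsto s-\varphi_j(\chi_i(s))$ has derivative $1-\lambda_i/\lambda_j\ne0$. Hence $y_j(s,\chi_i(s))=0$ for a.e. $s$. The integral in (2.6) vanishes, and (3.3) is the solution.

For $X_0=0$ we obtain $v=W*Bu$ and $w=\Gamma*u$ at every time. Thus $\mu-\Gamma$ vanishes on all bounded Borel null sets. ◁

**Fact III:** *If $\sigma<\sigma^*(T)$, then (2.11) holds. If $\sigma<\sigma_c$, the nominal loop satisfies*

$$\|X\|_\sigma\le C(\|X_0\|+\|e\|_\sigma),\qquad|D|_\sigma<\infty,\qquad\|\bar w\|_\sigma\le C\|X_0\|.\tag{3.4}$$

**Proof of Fact III:** Choose $\sigma'\in(\sigma,\sigma^*(T))$. By linearity we may take $X_0=0$ and split $d$ into its restrictions to the intervals $[k,k+1)$.

Let $\tau$ and $\tau'$ be the first sampling times not smaller than $k$ and $k+1$, respectively. The response to the $k$-th piece vanishes up to $\tau$. On $[\tau,\tau']$, which has length at most $1+T$, it is bounded by (3.1). After $\tau'$ it is a noise-free solution for the shifted schedule. It is therefore at most $Ce^{-\sigma'(t-k)}\sup_{[k,k+1)\cap[0,t]}|d|$ for $t\ge k$. Summing over $k\le t$ gives (2.11).

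The same argument gives the first bound in (3.4). The other two follow from it and (3.2). ◁

The next three facts concern any kernel $\mu$ as in Theorem 2.3, with singular part $\Gamma$ and $D=(I-\mu)^{-1}$.

**Fact IV:** *Suppose that $|D|_\sigma<\infty$ and $\rho(\sigma)<1$. There are $T,C>0$ such that, for every $T$-schedule, all signals with*

$$u=D*e+\bar w,\qquad u=S(u-e+d)$$

*satisfy $\|e\|_\sigma\le C(\|\bar w\|_\sigma+\|d\|_\sigma)$.*

**Proof of Fact IV:** Since $|\Gamma^{*k}|_\sigma\le a_k(\sigma)$, the kernel $D_0=(I-\Gamma)^{-1}$ satisfies $|D_0|_\sigma<\infty$. The identity

$$D-D_0=D_0*(\mu-\Gamma)*D\tag{3.5}$$

shows that $D-D_0$ has a density $h$, with $\int e^{\sigma\theta}|h(\theta)|d\theta<\infty$.

Put $\psi=h*e+\bar w$ and $q=u-\psi=D_0*e$. Then $e=q-\Gamma*q$ and $u-e=\psi+\Gamma*q$. Therefore

$$q=\mathcal Vq+(S\psi-\psi)+Sd,\qquad\text{where }\mathcal Vq:=S(\Gamma*q).\tag{3.6}$$

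Let $\tau(t)$ be the last sampling time not exceeding $t$. Iteration gives

$$(\mathcal V^kq)(t)=\int M(\theta_1)\cdots M(\theta_k)\,e^{-\sigma(\theta_1+\dots+\theta_k)}q(t_k)\,\gamma(d\theta_1)\cdots\gamma(d\theta_k).$$

Here $t_0=t$ and $t_j=\tau(t_{j-1})-\theta_j$, and the integrand is zero if some $t_j$ is negative. Since $0\le t-\sum_j\theta_j-t_k\le kT$,

$$\|\mathcal V^kq\|_\sigma\le e^{|\sigma|kT}a_k(\sigma)\|q\|_\sigma.$$

Fix $T_0$ with $e^{|\sigma|T_0}\rho(\sigma)<1$. The Neumann series for (3.6) converges, and uniformly for $T\le T_0$,

$$\|e\|_\sigma\le C\|q\|_\sigma\le C\big(\|S\psi-\psi\|_\sigma+\|d\|_\sigma\big).$$

Furthermore, $\|S\psi-\psi\|_\sigma\le\omega(T)\|e\|_\sigma+C\|\bar w\|_\sigma$, where

$$\omega(T)=\sup_{0\le a\le T}\int_0^\infty e^{\sigma\theta}|h(\theta-a)-h(\theta)|\,d\theta.$$

Translations are continuous in weighted $L^1$, so $\omega(T)\to0$ as $T\to0$. For small $T$ the term containing $\omega(T)$ is absorbed in the left-hand side. ◁

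**Fact V:** *Suppose that $\rho(\sigma)\ge1$. There is a compact, convex, symmetric subset $\Omega$ of the unit ball of $\Re^m$, containing a unit vector, such that $\Omega$ lies in the closure of*

$$\mathcal A=\Big\{\int M(\theta)c(\theta)\gamma(d\theta):\ c\text{ is Borel with finitely many values, all in }\Omega\Big\}.$$

**Proof of Fact V:** Write $\rho=\rho(\sigma)$. For a seminorm $N$ on $\Re^m$ put

$$(\mathcal LN)(x)=\int N(M(\theta)^\top x)\,\gamma(d\theta).$$

Let $N_0=|\cdot|$ and $N_k=\mathcal L^kN_0$. Then $N_k(x)\le a_k(\sigma)|x|$, and the sum of the values of $N_k$ on the standard basis is at least $a_k(\sigma)\ge\rho^k$.

For $s>\rho$, the seminorm $N^s=\sum_ks^{-k}N_k$ is finite and satisfies $\mathcal LN^s=s(N^s-N_0)$. Its maximum on the unit sphere tends to infinity as $s\downarrow\rho$. Divide by this maximum and apply the Arzelà–Ascoli theorem. We obtain a seminorm $N$, with maximum one on the unit sphere, such that $\mathcal LN=\rho N$.

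Let $\Omega$ be the compact convex set with support function $N$. It is symmetric, lies in the unit ball and contains a unit vector. The set $\mathcal A$ is convex and its support function is $\mathcal LN$. Indeed, the upper bound is immediate, and the lower bound follows by maximizing $x^\top M(\theta)c$ over $c$ in finer and finer finite nets of $\Omega$. The closure of $\mathcal A$ is thus $\rho\Omega$, which contains $\Omega$. ◁

**Fact VI:** *Suppose that $\rho(\sigma)\ge1$. For all $T>0$ and $\varepsilon\in(0,1)$ there are $t^*\ge1$, a $T$-schedule containing $t^*$, and a signal $u=Su$ such that*

$$\max_{\tau_j<t^*}e^{\sigma\tau_j}|u(\tau_j)|\ge\tfrac12,\qquad\max_{\tau_j<t^*}e^{\sigma\tau_j}|u(\tau_j)-(\mu*u)(\tau_j)|\le7\varepsilon.\tag{3.7}$$

**Proof of Fact VI:** *Step 1: parameters.* Let $\bar\gamma$ be the total mass of $\gamma$. Choose $0<\kappa<1<\Theta$ such that $\gamma$ has mass at most $\varepsilon$ outside $[\kappa,\Theta]$. Choose an integer $J\ge2$ such that $t^*=J\kappa$ satisfies

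$$(1+\bar\gamma)\Theta/t^*\le\varepsilon.\tag{3.8}$$

Since $\mu-\Gamma$ is absolutely continuous, there is $\varepsilon'\in(0,\varepsilon/(2J))$ such that

$$\int_Ze^{\sigma\theta}|\mu-\Gamma|(d\theta)\le\varepsilon\quad\text{for all Borel }Z\subseteq[0,t^*]\text{ of Lebesgue measure at most }J\varepsilon'.\tag{3.9}$$

Let $T'\in(0,T]$ be arbitrary for now.

For $\tau>0$, let $\gamma_\tau$ be the image of $\gamma|_{[\kappa,\Theta]}$ under $\theta\mapsto\tau-\theta$. Let $Z_0$ be a Borel null set carrying $\gamma$. For every finite positive measure $\pi$, Fubini's theorem gives $\int\pi(\tau-Z_0)\,d\tau=0$. Hence

$$\gamma_\tau\text{ and }\pi\text{ are mutually singular for a.e. }\tau.\tag{3.10}$$

Call a finite set of times *generic* if its measures $\gamma_\tau$ are pairwise mutually singular and have no atoms at multiples of $\kappa$. By (3.10), a generic set remains generic when almost any further point is added.

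*Step 2: backward construction.* We construct a right-continuous step function $b:[0,t^*)\to\Omega$ and a generic set of sampling times containing its jumps. We treat the windows $(k\kappa,(k+1)\kappa)$ in the order $k=J-1,\dots,0$. In each window $b$ will vanish near both ends, and the sampling times will divide the window into intervals shorter than $T'/2$.

Once a sampling time $\tau$ and the value $b(\tau)$ have been fixed, Fact V supplies a finitely-valued Borel function $c_\tau$, with values in $\Omega$, such that

$$\Big|b(\tau)-\int_{[\kappa,\Theta]}M(\theta)c_\tau(\theta)\gamma(d\theta)\Big|\le2\varepsilon.\tag{3.11}$$

In the window $k=J-1$ choose a sufficiently fine generic set with at least two points. Let $b$ equal a unit vector of $\Omega$ between two consecutive points, and zero elsewhere in this window.

Suppose that all windows after the $k$-th have been treated. The measures $\gamma_\tau$ of the sampling times chosen so far, together with Lebesgue measure, are pairwise mutually singular. So there is a finitely-valued Borel function $b^*$ on the $k$-th window, with values in $\Omega$, such that

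$$b^*=0\ \text{ a.e.},\qquad b^*(s)=c_\tau(\tau-s)\ \text{ for }\gamma_\tau\text{-a.e. }s\text{ and each such }\tau.$$

Let $\pi$ be the sum of all these measures, including Lebesgue measure, restricted to the open window. By regularity of $\pi$, there is a right-continuous step function $b$ with values in $\Omega$, vanishing near the ends and with no jump at an atom of $\pi$, such that

$$\pi\{b\ne b^*\}<\varepsilon'.\tag{3.12}$$

Take its jumps as sampling times, and add further points to make the division fine enough. Inequality (3.12) persists under small displacements of the jumps. We can therefore move the new points slightly, one at a time, so that the whole set is generic. This completes the induction.

Finally, add $0$ and $t^*$ to the schedule and continue it periodically with period $T'$. Set $b=0$ on $[t^*,\infty)$. All gaps are at most $T'$, and $b=Sb$.

The measure $\gamma_\tau$ is supported in $(-\infty,\tau-\kappa]$. It therefore charges only windows treated after $\tau$ was chosen, and it charges no window end. Summing (3.12) over the windows and using (3.11), we get

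$$\Big|b(\tau)-\int_{[\kappa,\Theta]}M(\theta)b(\tau-\theta)\gamma(d\theta)\Big|\le2\varepsilon+2J\varepsilon'\le3\varepsilon\tag{3.13}$$

at every sampling time $\tau\in[\Theta,t^*)$. Also, $\{b\ne0\}$ has Lebesgue measure at most $J\varepsilon'$.

*Step 3: starting from rest.* Put $U(t)=(t/t^*)b(t)$. At every sampling time $\tau<t^*$,

$$\Big|U(\tau)-\int M(\theta)U(\tau-\theta)\gamma(d\theta)\Big|\le5\varepsilon.$$

For $\tau<\Theta$ this follows from (3.8). For $\tau\ge\Theta$, the error consists of $3\varepsilon$ from (3.13), $\varepsilon$ from the mass outside $[\kappa,\Theta]$, and $\bar\gamma\Theta/t^*\le\varepsilon$ from the variation of the factor $t/t^*$. By (3.9), it follows that

$$\Big|U(\tau)-\int e^{\sigma\theta}\mu(d\theta)\,U(\tau-\theta)\Big|\le6\varepsilon.$$

Let $u$ be the sample-and-hold of $e^{-\sigma t}U(t)$. Then $e^{\sigma t}u(t)=U(t)$ at sampling times. Since $b=Sb$, at all times $t<t^*$ we have

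$$|e^{\sigma t}u(t)-U(t)|\le e^{|\sigma|T'}-1+T'/t^*.$$

The horizon $t^*$ does not depend on $T'$. A sufficiently small $T'$ therefore gives the second inequality in (3.7). The first follows from the unit vector in the last window, where $t/t^*\ge1/2$. ◁

**Proof of Theorem 2.1:** Estimate (2.11) is contained in Fact III.

*Lower bound.* Let $\sigma<\min(\sigma_c,\sigma_e)$. By Fact II, (3.2) and (3.4), Fact IV applies to every sampled solution, with $e=u-w$. It gives $\|e\|_\sigma\le C(\|X_0\|+\|d\|_\sigma)$ for all small $T$. Then (3.4) yields $\sigma^*(T)\ge\sigma$.

For the upper bounds, fix $T>0$ and any $\sigma<\sigma^*(T)$, so that (2.11) holds.

*The bound $\sigma^*(T)\le\sigma_c$.* Let $e$ be continuous with $e(0)=0$, and let $X$ be the nominal response from rest. Its input $u=D*e$ is continuous. Let $S_k$ sample with period $T/k$, and let $X_k$ be the open-loop response to $S_ku$ from rest. Then $X_k$ solves the sampled loop with noise

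$$d_k=u-\mu*S_ku.\tag{3.14}$$

On bounded intervals, $S_ku\to u$, $X_k\to X$ and $d_k\to e$ uniformly. So (2.11) gives $\|X\|_\sigma\le C\|e\|_\sigma$. This bounds the norms $|\cdot|_\sigma$ of the kernels from $e$ to $y_i(\cdot,z)$ and $\xi$, uniformly in $z$. The estimate therefore holds for all signals $e$.

Now take any $X_0$ and a noise-free sampled solution from it. Its state and its error $e=u-w$ have $\sigma$-norms at most $C\|X_0\|$. Subtracting the nominal response to this $e$ from rest leaves the undisturbed nominal solution from $X_0$. Hence $\sigma\le\sigma_c$.

*The bound $\sigma^*(T)\le\sigma_0$.* Let $\xi_0=0$, let $y_0$ have finite support, and let $u\equiv0$. The solution is (3.3), and $v$ vanishes outside a countable set. Only the atoms of the $\nu_i$ contribute to $w$, so $w$ also vanishes outside a countable set.

Choose a $T$-schedule whose positive times avoid this set. The solution then solves the sampled loop with $d(0)=-w(0)$ and $d=0$ elsewhere. By (2.11),

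$$|v(t)|\le Ce^{-\sigma t}\|X_0\|.\tag{3.15}$$

Let $r=\min_ir_i$, and let $a$ be a signal supported on a finite subset of $[0,r)$. Then $W*a$ equals $a$ on $[0,r)$, and from time $r$ onward it is a solution of the type just considered. Thus $|(W*a)(t)|\le Ce^{-\sigma t}\sup|a|$ for $t\ge r$. On $(t-r,t]$ the kernel $W$ consists of finitely many atoms, so its variation there is at most $Ce^{-\sigma t}$. Hence $\sigma\le\sigma_0$.

*The bound $\sigma^*(T)\le\sigma_e$.* We now know that $\sigma<\sigma_0$. Suppose that $\rho(\sigma)\ge1$. The input in Fact VI solves the sampled loop from rest, with $d=u-\mu*u$ at the sampling times and $d=0$ elsewhere. By (2.11) and (2.5), $\|u\|_\sigma\le C\|d\|_\sigma$. Then (3.7) gives $1/2\le7C\varepsilon$ for every $\varepsilon\in(0,1)$, which is impossible. So $\rho(\sigma)<1$, and (2.10) is proved.

If the $\nu_i$ are absolutely continuous, then $\Gamma=0$ and $\sigma_e=\sigma_0$. The solutions used for (3.15) have $w\equiv0$, so they solve the nominal loop. The same argument then gives $\sigma_c\le\sigma_0$. This finishes (a).

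For (b), note that $\sigma_e>0$ implies $\sigma_0>0$ and, by monotonicity, $\rho(0)<1$. Conversely, suppose that $\sigma_0>0$ and $\rho(0)<1$. Then $a_k(0)<1$ for some $k$. By dominated convergence $a_k(\sigma)<1$ for some $\sigma\in(0,\sigma_0)$, so $\sigma_e>0$. Now (b) follows from (a).

For (c), apply Fact VI with $\sigma=0$ and $\varepsilon=1/(14k^2)$, and multiply the input by $2k$. For every $k\ge1$ we get a finite block of a schedule and a noise of size at most $1/k$, whose response from rest reaches $|u|\ge k$ within the block.

Concatenate the blocks and choose the signs of their noises successively. Since $\max(|x+x'|,|x-x'|)\ge|x'|$, one sign gives $|u|\ge k$ in block $k$, whatever the earlier blocks contribute. Later blocks do not affect this value. The noise tends to zero and $u$ is unbounded. By (2.5), $X$ is unbounded. ◁

**Proof of Theorem 2.2:** Fix $s$ with $\sigma<s<\min(\sigma_c,\sigma_0)$. The kernels $\Gamma$ and $D_0=(I-\Gamma)^{-1}$ are purely atomic. By (3.5), $D=D_0+h$ is the Lebesgue decomposition of $D$, so $|h|_s\le|D|_s<\infty$.

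Polynomials times $e^{-(s+1)t}$ are dense in $L^1(\Re_+,e^{st}dt)$. Hence there is $\tilde h(t)=He^{Ft}L$, with all eigenvalues of $F$ equal to $-s-1$, such that

$$|I-\Gamma|_s\,|h-\tilde h|_s\le\tfrac12.$$

Divide each $I_i$ into finitely many intervals of travel time at most $\kappa\le1$. Move the mass of $\nu_i$ on each interval to its downstream end. This defines $\tilde\ell$ and $\tilde w(t)=\tilde\ell(X[t])$. We claim that every solution of the plant satisfies

$$\|\tilde h*(w-\tilde w)\|_s\le C\kappa(\|X\|_s+\|u\|_s),\tag{3.16}$$

with $C$ independent of $\kappa$.

Indeed, let $z$ be moved to $z'$, and put $a=\varphi_i(z')-\varphi_i(z)\in[0,\kappa]$. By (2.6), for $t\ge a$,

$$e^{st}|y_i(t,z')-y_i(t-a,z)|\le C\kappa(\|X\|_s+\|u\|_s).$$

In the convolution with $\tilde h$, the time shift costs at most $|\tilde h(\cdot-a)-\tilde h|_s\|X\|_s\le C\kappa\|X\|_s$. The initial interval $[0,a)$ contributes at most $C\kappa\|X\|_s$, because $e^{st}\tilde h(t)$ is bounded. Integration against $|\nu_i|$ proves (3.16). If the $\nu_i$ are finitely supported, take $\tilde\ell=\ell$ instead, and (3.16) is trivial.

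Consider first the continuous-time controller $u=H\zeta$, $\dot\zeta=F\zeta+L(u-\tilde w)$. With $e=u-w$ it gives

$$u=\tilde h*(e+w-\tilde w)+He^{Ft}\zeta(0).$$

Comparison with (3.2) yields

$$e=(I-\Gamma)*\Big((\tilde h-h)*e+\tilde h*(w-\tilde w)+He^{Ft}\zeta(0)-\bar w\Big).$$

By (3.4), $\|X\|_s+\|u\|_s\le C(\|X_0\|+\|e\|_s)$. Therefore

$$\|e\|_s\le(\tfrac12+C\kappa)\|e\|_s+C(\|X_0\|+|\zeta(0)|).$$

For small $\kappa$ this bounds $\|e\|_s$, then $\|X\|_s$ and $\|u\|_s$, and finally $\|\zeta\|_s$, by $C(\|X_0\|+|\zeta(0)|)$.

Now append $\dot\zeta=F\zeta+Lu'$ to the plant. Take $(u,u')$ as input and $(H\zeta,\,H\zeta-\tilde w)$ as feedback signal. The enlarged system has the form (2.1)–(2.3), with the same $\sigma_0$. Its nominal rate is at least $s$, and its sampled loop is (2.13). Its echo kernel has the block form

$$\begin{pmatrix}0&0\\-\tilde\Gamma&0\end{pmatrix},$$

where $\tilde\Gamma$ is the echo kernel of $\tilde\ell$. All products of length two in (2.9) vanish, so $\rho\equiv0$ and $\sigma_e=\sigma_0$. Theorem 2.1(a) gives the result. ◁

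**Proof of Theorem 2.3:** If (ii) holds, apply Fact IV with $e=u-\mu*u$ and $\bar w=0$, and use $u=D*e$. If (i) holds, Fact VI excludes $\rho(\sigma)\ge1$. For continuous $e$ with $e(0)=0$, apply (i) to $S_ku$, where $u=D*e$, with the noise (3.14). Letting $k\to\infty$ gives $\|D*e\|_\sigma\le C\|e\|_\sigma$. Hence $|D|_\sigma<\infty$. ◁

## 4. Illustrative Examples

**Example 4.1 (integral feedback and its quadrature).** Consider (2.1), (2.2) without non-local terms or ODE, with continuous $A$ and pairwise distinct speeds of both signs. Suppose that the inflow values at $z=1$ equal the input, and that those at $z=0$ are a linear function of the outflow values there. By [7, Theorem 1], a feedback with $L^2$ densities brings every solution to zero, a.e. in $z$, within a fixed time.

Here $(K\Delta)^{*2}=0$. By Fact II the solution vanishes at every point after a further fixed time, so $\sigma_c=\sigma_0=+\infty$. The same holds for the scalar plant and backstepping law in [15], where $K=0$. Theorem 2.1 gives $\sigma^*(T)\to+\infty$. This recovers the stability estimate of [15] and extends it to these $n\times n$ systems.

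In the scalar plant, now replace the integral by point values, $w(t)=\sum_jk_jy(t,z_j)$, with distinct $z_j\in(0,1]$. Then $\Gamma=\sum_jk_j\delta_{z_j}$ and $\rho(0)=\sum_j|k_j|$. In the numerical example of [15] the gain is $-\exp(1+(\mathrm e-1)z)$, whose integral is about $-7.24$. Every accurate quadrature therefore has $\rho(0)>1$ and fails (2.12), however fine the sampling in space and time. A related failure is known for distributed-delay controllers [21].

In contrast, Theorem 2.2 achieves any prescribed decay rate for these plants with finitely many point sensors. This solves the space-time sampling problem proposed in [15].

**Example 4.2 (finite-time stability does not imply fast sampled decay).** Take $n=2$ and $\lambda_1>0>\lambda_2$, with continuous local couplings only, and

$$y_1(t,0)=q_0y_2(t,0),\qquad y_2(t,1)=q_1y_1(t,1)+u(t),\qquad q_0q_1\ne0.$$

Let $w$ be $-q_1y_1(t,1)$ plus the integral feedback of Example 4.1. The nominal loop is finite-time stable. With $r=r_1+r_2$ and $x=|q_0q_1|e^{\sigma r}<1$,

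$$\Gamma=-\sum_{k\ge1}(q_0q_1)^k\delta_{kr},\qquad\rho(\sigma)=\frac{x}{1-x}.$$

Consequently,

$$\lim_{T\to0^+}\sigma^*(T)=\frac1r\ln\frac1{2|q_0q_1|}.$$

The guaranteed rate stays bounded as $T\to0$, and emulation works exactly when $|q_0q_1|<1/2$. The same threshold appears for small delays in [2]. The next example shows that the two thresholds differ in general.

**Example 4.3 (robust to every delay, unstable under fast periodic sampling).** Take four uncoupled transport equations with $\lambda_i=1/i$, so that $r_i=i$, and

$$y_1(t,0)=y_2(t,0)=u(t),\qquad y_3(t,0)=y_1(t,1)+y_2(t,1),\qquad y_4(t,0)=y_1(t,1)-y_2(t,1).$$

Let $w(t)=c\,(y_3(t,1)+y_4(t,1))$, where $0<c<1/(2\sqrt2)$.

With arbitrary positive travel times and an arbitrary constant input delay $\theta\ge0$, the continuous-time loop is a scalar difference equation. Its characteristic function is

$$1-ce^{-s\theta}\big(x_3(x_1+x_2)+x_4(x_1-x_2)\big),\qquad x_i=e^{-sr_i}.$$

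For $|x_i|\le1$ we have $|x_1+x_2|+|x_1-x_2|\le2\sqrt2$. So there are no zeros in some half-plane ${\rm Re}\,s\ge-\epsilon$, $\epsilon>0$. For a difference equation this implies exponential stability [13, Chapter 9]. The loop thus tolerates every constant delay and every change of the travel times.

However, $\sigma_0=+\infty$, $\Gamma=c(\delta_4+2\delta_5-\delta_6)$ and $\rho(0)=4c$. Emulation works if and only if $c<1/4$.

For $c>1/4$ the failure occurs even with periodic sampling and no noise. Take the period $T=1/(2k-0.18)$, with an integer $k\ge1$. Then $\lceil4/T\rceil=8k$, $\lceil5/T\rceil=10k$ and $\lceil6/T\rceil=12k-1$. The held values obey

$$u_j=c\,(u_{j-8k}+2u_{j-10k}-u_{j-12k+1}).$$

The sequence $u_j=(-\alpha)^j$, defined for all integers $j$, solves this recursion when

$$1=c\,(\alpha^{-8k}+2\alpha^{-10k}+\alpha^{-(12k-1)}).$$

Since $4c>1$, there is a root $\alpha>1$, and it satisfies $\alpha^{12k-1}\ge4c$. The values with $j<0$ define a bounded initial profile. The resulting solution grows at the exponential rate $(\ln\alpha)/T\ge\frac17\ln(4c)$, for every $k$.

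## 5. Concluding Remarks

For the linear hyperbolic systems (2.1), (2.2), the three conditions (2.12) decide whether a feedback survives all sufficiently fast sampling schedules with a uniform sup-norm estimate. Formula (2.10) gives the decay rate that survives. For feedback built from integrals and point values, the loss caused by the echoes can be removed by a finite-dimensional digital controller with finitely many point sensors.

The results assume one clock for all channels and, as in [15], no lower bound on the sampling gaps. Necessity concerns estimates that are uniform over schedules, or a single schedule in the presence of vanishing noise. We do not claim that $\rho(0)>1$ always produces a single schedule with an unbounded noise-free solution, although it does in Example 4.3. The exact threshold for that property, and for schedules with a bounded ratio of longest to shortest gap, remains to be found.
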